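# Strong Negative Correlation in Bipartite Rounding: The Optimal One-Round Constant and the Small-Value Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

While rounding with strong negative correlation is a standard tool for assignment problems, its quantitative limits are poorly understood. The task is to round a fractional matching $x$ without bias, so that edges $e,f$ at the same server have covariance at most $-\alpha x_ex_f$ and distant edges are never positively correlated. The original theorem gives $\alpha=1/108$, and the best value known to us is about $0.2$. In this work, we first obtain $\alpha=1/3$ with an online scheme in which each server sends one message to each of its clients. Second, we prove that $1/3$ is optimal for one-round schemes, and that their limit for small edge values cannot exceed $1/2$. Third, we show that this second barrier disappears with adaptivity: on edges of value at most $\varepsilon$, one can reach $\alpha=1-7\sqrt\varepsilon$. The best constant for unrestricted schemes and arbitrary values remains open, between $1/3$ and $1/2$.

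## 1 Introduction

Many allocation algorithms first compute a fractional assignment of clients to servers, and then let each client pick a server at random. Independent choices preserve the fractional values in expectation, but they often send two clients to a server that only has room for one. Sampling a matching avoids such collisions, at the price of uncontrolled positive correlations elsewhere in the graph.

Bansal, Srinivasan and Svensson (2021) showed that a compromise always exists. The collision probability of every pair of clients can be multiplied by $1-\alpha$, with $\alpha=1/108$, while the other relevant correlations stay non-positive. This was the tool that broke the $3/2$ barrier for weighted completion time on unrelated machines. It raises the question of how large $\alpha$ can be.

Previous works follow two directions. Baveja, Qu and Srinivasan (2024) and Harris (2026) improved the constant that holds for all edge values. Im and Shadloo (2020), Harris (2025), and Harris, Li, Raju and Valieva (2026) obtained value-dependent bounds, the best of which tends to $1/2$ for small edges.

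Our starting point is the analysis of client sampling in federated learning by Fraboni, Vidal, Kameni and Lorenzi (2021). For a single server, they summarize a sampling scheme by the parameter $\alpha$ in a covariance of the exact form $-\alpha p_ip_j$, and relate it to the variance of the sum of the weights. We study the same covariance form for competing servers. Each server starts from a sample with product covariance, and we resolve conflicts in a way that preserves this form. In the other direction, we limit $\alpha$ by bounding the variance of a server's load from below.

The main contribution of this work is to determine two optimal constants. First, the best $\alpha$ for one-round schemes is exactly $1/3$. To the best of our knowledge, this value also improves on all earlier schemes, one-round or not. Second, the best $\alpha$ for unrestricted schemes tends to $1$ as the edge values tend to zero.

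Section 2 defines the problem and reviews earlier schemes. Section 3 presents our schemes, their guarantees and their consequences. Section 4 works out three small instances. All remaining proofs are in the appendices.

## 2 Background

### 2.1 Rounding a fractional matching

We consider a finite simple bipartite graph with *servers* $U$, *clients* $V$ and edges $E$. We write $\delta(w)$ for the edges at a vertex $w$. Each edge has a value $x_e>0$, and

$$
\sum_{e\in\delta(w)}x_e\le 1\qquad\text{for every } w\in U\cup V. \tag{1}
$$

A client is *saturated* if (1) is an equality there. Two distinct edges at the same server are *siblings*.

A *rounding* is a random vector $X\in\{0,1\}^E$ that selects at most one edge at each client. It is *unbiased* if $\mathbb E X_e=x_e$ for all $e$. An unbiased rounding selects exactly one edge at every saturated client.

### 2.2 Admissible roundings and their covariance

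Following Harris (2025), we call $S\subseteq E$ *stable* if, whenever $uv,u'v'\in S$ with $u\ne u'$ and $v\ne v'$, neither $uv'$ nor $u'v$ is an edge.

**Definition 1 (Admissible rounding).** A rounding is admissible if it is unbiased and every stable set $S$ satisfies

$$
\mathbb E\prod_{e\in S}X_e\le\prod_{e\in S}x_e. \tag{2}
$$

**Definition 2 (Covariance parameter).** An unbiased rounding has covariance parameter $\alpha$ if all siblings $e,f$ satisfy

$$
\operatorname{Cov}(X_e,X_f)\le-\alpha x_ex_f,\qquad\text{that is,}\qquad \mathbb E[X_eX_f]\le(1-\alpha)x_ex_f. \tag{3}
$$

**Definition 3 (One-round scheme).** Vertices carry arbitrary distinct integer names. In a one-round scheme, each server sends a message to each of its clients, knowing only its own name, their names, and the values of its edges. Each client then makes its choice, knowing only its own name, the names of its servers, the values of its edges, and the messages received. Messages may have any size, and all vertices may use both private and shared randomness.

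**Table 1.** Covariance parameters. Earlier values are listed for comparison, and no proof below uses them. The figures for the two 2026 works are quoted from memory.

| Scheme | All values | Limit for small values |
|---|---|---|
| Bansal et al. (2021) | $1/108$ | |
| Baveja et al. (2024) | $1/27$ | |
| Harris (2026) | $\approx 0.2025$ | |
| Im and Shadloo (2020), Harris (2025) | | $\frac{e-1}{e+1}\approx0.462$ |
| Harris et al. (2026) | | $1/2$ |
| **Priority rounding (Theorem 1)** | $\mathbf{1/3}$ | |
| **Any one-round scheme (Theorem 2)** | $\mathbf{\le1/3}$ | $\mathbf{\le1/2}$ |
| **Rebalanced rounding (Theorem 3)** | | $\mathbf 1$ |

### 2.3 Related rounding techniques

Bansal et al. (2021) and Baveja et al. (2024) shift mass along short paths. Im and Shadloo (2020) iterate the fair contention resolution of Feige and Vondrák (2006). Harris (2025) and Harris et al. (2026) let each server draw correlated clocks, and each client take its earliest clock. These clock schemes are one-round when each server sets its rates from its own values. Related online techniques are studied by Gao et al. (2021) and Huang et al. (2026).

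Several of our ingredients have precedents. Letting each server recommend one client is part of the scheme of Im and Shadloo. Correcting acceptance probabilities along a random order is common in contention resolution (Lee and Singla, 2018). Nearly lossless rounding of small values, without requirement (2), is used in online edge colouring (Cohen, Peng and Wajc, 2019). Our upper bound uses an inequality from the theory of reduced-form auctions (Matthews, 1984; Border, 1991).

## 3 Covariance Guarantees

### 3.1 Covariance with respect to the information available to the servers

Both of our schemes process the servers in some order. Given the order, define for each edge $e=uv$

$$
R_e=1-\sum_{u'\text{ before }u}x_{u'v},\qquad r_e=\frac{x_e}{R_e}, \tag{4}
$$

where absent edges have value zero. By (1), $x_e\le r_e\le1$. A client is *free* until one of its edges is selected. We write $F_e$ for the indicator that $v$ is free when the turn of $u$ begins.

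**Algorithm 1.** For each server $u$, in order:

1. Choose budgets $z_e\in[0,r_e]$ for $e\in\delta(u)$, with sum at most one. They may depend on the order and on earlier draws.
2. Propose at most one edge, choosing $e$ with probability $z_e$. Let $P_e$ indicate that $e$ is proposed.
3. For each $e\in\delta(u)$, draw an independent Bernoulli variable $C_e$ of mean $(r_e-z_e)/(1-z_e)$, with $C_e=0$ if $z_e=1$.
4. Set $B_e=\max(P_e,C_e)$ and $X_e=F_eB_e$.

**Priority rounding.** Each server draws an independent uniform time $\tau_u\in[0,1]$. Servers are ordered by increasing time, and the budgets are $z_e=x_e$.

This is a one-round scheme. Server $u$ sends $(\tau_u,P_e)$ along each edge $e$, and the client computes (4) and performs steps 3 and 4 itself. The scheme also runs online when the clients of a fixed instance arrive one at a time. Each server draws a second uniform point of $[0,1]$ in advance, gives its edges consecutive intervals of lengths $x_e$, and proposes the edge whose interval contains the point.

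**Theorem 1 (Priority rounding).** *Priority rounding is admissible, and all siblings $e,f$ satisfy*

$$
\mathbb E[X_eX_f]\le\tfrac23\,x_ex_f .
$$

*Equality holds if the clients of $e$ and $f$ are saturated and share no other server.*

The proof is in Appendix B.4. It shows that each client follows the proposal of a server to the extent that this server precedes the client's other servers. For two clients to follow it together, the server must precede one rival at each of them, which has probability at least $1/3$.

No other choice of messages does better (proof in Appendix B.5).

**Theorem 2 (One-round optimality).** *Let $d\ge2$. If a one-round scheme is unbiased and has covariance parameter $\alpha$ on every tree whose edges all have value $1/d$, then*

$$
\alpha\le\frac{d-1}{2d-1}.
$$

Taking $d=2$ shows that Theorem 1 is optimal among one-round schemes, even if requirement (2) is dropped. Letting $d\to\infty$ shows that these schemes cannot pass $1/2$ for small values. A server that knows which clients are still free can do much better.

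**Rebalanced rounding.** Fix $\varepsilon\in(0,1)$. Move every edge of value greater than $\varepsilon$ to a new server of its own. Order the original servers by independent uniform times, and place the new servers last. At server $u$, use

$$
M=\sum_{g\in\delta(u)}r_gF_g,\qquad z_e=\frac{r_eF_e}{\max(1,M)}. \tag{5}
$$

**Theorem 3 (Small values).** *Rebalanced rounding is admissible for the original graph, and all siblings $e,f$ with $x_e,x_f\le\varepsilon$ satisfy*

$$
\mathbb E[X_eX_f]\le7\sqrt\varepsilon\;x_ex_f .
$$

The proof is in Appendix B.6. No assumption is made on the values of the other edges. Since (3) forces $\alpha\le1$, the optimal limit for small values is exactly $1$. After sorting the servers, both schemes use $O(|E|)$ arithmetic operations and random draws.

### 3.2 Application to current rounding and sampling schemes

**Groups of jobs on machines.** Theorem 1 replaces $1/108$ by $1/3$ in the rounding theorem of Bansal et al. (2021).

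**Corollary 1.** *Let $y_{ij}\ge0$ satisfy $\sum_i y_{ij}=1$ for every job $j$. On each machine $i$, fix disjoint groups of jobs, each of total value at most one on that machine. There is a random assignment sending $j$ to $i$ with probability $y_{ij}$, such that distinct jobs $j,k$ both go to $i$ with probability at most $y_{ij}y_{ik}$. If they are in the same group of $i$, this probability is at most $\frac23y_{ij}y_{ik}$.*

**Arbitrary client sampling schemes.** A server may wish to sample several clients with a scheme of its own. Priority rounding then removes the conflicts between servers and keeps one third of each covariance.

**Corollary 2.** *Suppose that all clients are saturated and that no two clients share two servers. Drop condition (1) at the servers. Let each server draw its proposals $(P_e)_{e\in\delta(u)}$, independently of the other servers, from any law on $\{0,1\}^{\delta(u)}$ with means $x_e$. Priority rounding with these proposals is unbiased, and all siblings satisfy*

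$$
\operatorname{Cov}(X_e,X_f)=\tfrac13\operatorname{Cov}(P_e,P_f).
$$

*No unbiased rounding, one-round or otherwise, guarantees this identity with a constant larger than $1/3$.*

In particular, a sampling scheme with product covariance of parameter $\alpha$, in the sense of Fraboni et al., becomes a conflict-free scheme of parameter $\alpha/3$. Both corollaries are proved in Appendix B.7.

## 4 Worked examples

In the three instances below, all values are $1/2$ and every client has two servers.

**Long cycles.** Under priority rounding, a client joins its earlier server if that server proposes to it, and joins its later server otherwise. A server that precedes both neighbouring servers gets exactly one client. In every other case its two clients decide independently. Its collision probability is therefore $\frac23\cdot\frac14$, as in Theorem 1.

**A path with three clients.** Let $v_i$ be adjacent to $u_{i-1}$ and $u_i$, for $i=1,2,3$, and consider any admissible rounding. The set $\{u_1v_1,u_3v_3\}$ is stable, so these edges are selected together with probability at most $1/4$. Hence $u_1v_1$ and $u_2v_3$ are selected together with probability at least $1/4$. On that event, either choice of $v_2$ creates a collision. Thus $2\cdot\frac{1-\alpha}4\ge\frac14$, and $\alpha\le1/2$ for unrestricted schemes. See Harris (2026) for a limiting construction on the 30-cycle.

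**The hexagon.** Take three servers, with one client shared by each pair. At most one server can receive both of its clients. In any unbiased rounding, some sibling pair therefore has covariance at most $\frac13-\frac14=\frac1{12}$.

## 5 Conclusion

In this work, we showed that resolving conflicts by random priorities keeps one third of the covariance of each server's sample. This gives strong negative correlation with $\alpha=1/3$, which is optimal for one-round schemes. We also showed that the limit $1/2$ for small values is a restriction of one-round schemes, and that the true limit is $1$.

We did not determine the best constant for unrestricted schemes and arbitrary values, which we only place in $[1/3,1/2]$. We also do not know whether the rate $\sqrt\varepsilon$ in Theorem 3 is optimal.

## A Single Server Calculus

In this section, we condition on the order and on all draws made before the turn of server $u$. The numbers $r_e$ and $z_e$, for $e\in\delta(u)$, are then fixed.

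**Mean.** We have $1-B_e=(1-P_e)(1-C_e)$. If $z_e<1$, then $\mathbb E[1-C_e]=(1-r_e)/(1-z_e)$. If $z_e=1$, then $r_e=B_e=1$. In both cases,

$$
\mathbb E B_e=r_e. \tag{6}
$$

**Covariance.** Let $e,f$ be siblings with $z_e,z_f<1$. The coins are independent of each other and of the proposals, so

$$
\operatorname{Cov}(B_e,B_f)=\frac{1-r_e}{1-z_e}\cdot\frac{1-r_f}{1-z_f}\cdot\operatorname{Cov}(P_e,P_f). \tag{7}
$$

In Algorithm 1, $P_eP_f=0$, which gives $\operatorname{Cov}(P_e,P_f)=-z_ez_f$.

## B Proofs of the Guarantees

### B.1 Notations

A function $h:\{0,1\}^k\to\mathbb R$ is *supermodular* if $h(a\vee b)+h(a\wedge b)\ge h(a)+h(b)$ for all $a,b$. Equivalently, its multilinear extension has nonnegative mixed second derivatives on $[0,1]^k$.

For a random binary vector $I$, we write $I^*$ for a binary vector with independent coordinates and the same means. The multilinear extension of $h$, evaluated at $\mathbb EI$, equals $\mathbb Eh(I^*)$.

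For edges at the same client, $g\prec e$ means that the server of $g$ precedes that of $e$. A client remains free exactly as long as all its variables $B_g$ are zero. Also, $R_g(1-r_g)=R_g-x_g$, so the following product telescopes:

$$
F_e=\prod_{g\prec e}(1-B_g),\qquad \prod_{g\prec e}(1-r_g)=R_e. \tag{8}
$$

### B.2 Useful Lemmas

The first lemma is a special case of a known property of negatively associated variables (Christofides and Vaggelatou, 2004). We include a direct proof.

**Lemma 1.** *Under the conditioning of Appendix A, the vector $B=(B_e)_{e\in\delta(u)}$ satisfies $\mathbb Eh(B)\le\mathbb Eh(B^*)$ for every supermodular $h$.*

*Proof.* The function $\tilde h(p)=\mathbb E\,h(p\vee C)$ is supermodular, because $p\mapsto p\vee C$ preserves both $\vee$ and $\wedge$. Hence

$$
\tilde h(p)\ge\tilde h(0)+\sum_e p_e\big(\tilde h(\mathbf 1_e)-\tilde h(0)\big),
$$

with equality when $p$ has at most one nonzero coordinate. The right side has the same expectation at $P$ and at $P^*$, so $\mathbb E\tilde h(P)\le\mathbb E\tilde h(P^*)$. Finally, $P\vee C=B$, and $P^*\vee C$ has the law of $B^*$. ∎

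**Lemma 2.** *A product of nonnegative, nondecreasing, supermodular functions is supermodular.*

*Proof.* It suffices to treat two factors $\phi,\psi$. Write $\phi(a\wedge b)=\phi_0$, $\phi(a)=\phi_0+\phi_1$ and $\phi(b)=\phi_0+\phi_2$, with all $\phi_i\ge0$. Then $\phi(a\vee b)\ge\phi_0+\phi_1+\phi_2$. With the same notation for $\psi$, expanding gives

$$
(\phi\psi)(a\vee b)+(\phi\psi)(a\wedge b)-(\phi\psi)(a)-(\phi\psi)(b)\ge\phi_1\psi_2+\phi_2\psi_1\ge0.\qquad∎
$$

**Lemma 3.** *Let $W=w_0+\sum_{i\ge1} w_i\xi_i$ be a finite sum, where $w_0\ge0$, $0<w_i\le\varepsilon$ for $i\ge1$, and the $\xi_i$ are independent Bernoulli variables of mean $a$. Then*

$$
\mathbb EW\cdot\mathbb E\frac1{W+\varepsilon}\le1.
$$

*Proof.* Use the convention $0/0=0$, and put $W_i=W-w_i\xi_i\le W$. Independence gives

$$
\mathbb E\frac{w_i\xi_i}{W}=aw_i\,\mathbb E\frac1{W_i+w_i}\ge aw_i\,\mathbb E\frac1{W+\varepsilon}.
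$$

Also $\mathbb E[w_0/W]\ge w_0\,\mathbb E[1/(W+\varepsilon)]$. The left sides sum to $\mathbb P(W>0)\le1$. ∎

### B.3 Intermediary Theorem

**Theorem 4.** *Fix the order and any rule for choosing budgets in Algorithm 1.*

1. *For every edge $e$, $\mathbb EF_e=R_e$ and $\mathbb EX_e=x_e$.*
2. *Let $I$ be either $(F_e)_{e\in\delta(u)}$ for a server $u$, or $(X_e)_{e\in S}$ for a stable set $S$ with distinct clients. Then $\mathbb Eh(I)\le\mathbb Eh(I^*)$ for every supermodular $h$.*
3. *The rounding is admissible.*

*Proof.* **Means.** By (8), both $F_e$ and $X_e=F_eB_e$ are products with at most one factor from each server. Conditioning successively and using (6) gives $\mathbb EF_e=R_e$ and $\mathbb EX_e=R_er_e=x_e$.

**Form of the factors.** Each coordinate $I_j$ is a product of factors $B_g$ or $1-B_g$ at a client $v_j$, and these clients are distinct. We claim that no server contributes factors of both forms to $I$.

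For $(F_e)$, only the form $1-B_g$ occurs. For $(X_e)_{e\in S}$, suppose that server $w$ contributes $B_{wv}$ and $1-B_{wv'}$. Then $wv\in S$, and $w'v'\in S$ for some server $w'$ after $w$. The clients of $S$ are distinct, so $v\ne v'$. Since $wv'$ is an edge, this contradicts stability.

**Comparison.** Let $H$ be the multilinear extension of $h$. Obtain $\pi^t_j\in[0,1]$ from the product $I_j$ by replacing $B_g$ with $r_g$ for all servers after the $t$-th. Thus $\pi^0=\mathbb EI$, and $\pi^t=I$ after the last turn.

Condition on the first $t-1$ turns, and let $w$ be the next server. Each $\pi^t_j$ is either constant, or equal to $\lambda_jB_{wv_j}$, or equal to $\lambda_j(1-B_{wv_j})$, with $\lambda_j\in[0,1]$ fixed. The last two forms do not both occur.

Therefore $H(\pi^t)=G(B)$, where $B$ is the vector drawn at $w$ and $G$ is multilinear. Each mixed second derivative of $G$ is zero or of the form $\lambda_j\lambda_l\,\partial_j\partial_lH\ge0$. Lemma 1 gives

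$$
\mathbb E\big[H(\pi^t)\mid\text{first }t-1\text{ turns}\big]\le G(r)=H(\pi^{t-1}).
$$

Iterating, we obtain $\mathbb Eh(I)\le H(\pi^0)=\mathbb Eh(I^*)$.

**Admissibility.** If two edges of a stable set share a client, the left side of (2) is zero. Otherwise, apply part 2 to the product of the coordinates, which is supermodular by Lemma 2. ∎

Admissibility is preserved by averaging over a random order.

### B.4 Theorem 1

*Proof.* Admissibility follows from Theorem 4. Let $e=uv$ and $f=uv'$ be siblings. By (1), $x_e,x_f<1$. Define

$$
\gamma_e=\frac{R_e(1-r_e)}{1-x_e}=\frac{R_e-x_e}{1-x_e},
$$

and define $\gamma_f$ in the same way.

**Fixed order.** The budgets are deterministic, so $(B_e,B_f)$ is independent of $(F_e,F_f)$. Theorem 4 gives $\mathbb E[F_eF_f]\le R_eR_f$. With (6) and (7), we get

$$
\begin{aligned}
\mathbb E[X_eX_f\mid\text{order}]
&\le R_eR_f\left(r_er_f-x_ex_f\frac{(1-r_e)(1-r_f)}{(1-x_e)(1-x_f)}\right)\\
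&=x_ex_f\,(1-\gamma_e\gamma_f).
\end{aligned}\tag{9}
$$

**Averaging over the order.** Let $s_v=1-\sum_{g\in\delta(v)}x_g\ge0$. By (4),

$$
\gamma_e=\frac{s_v}{1-x_e}+\sum_{w\ne u}\frac{x_{wv}}{1-x_e}\,\mathbf 1[\tau_u<\tau_w]. \tag{10}
$$

Thus $\gamma_e$ is a convex combination, with deterministic coefficients, of the constant $1$ and of the indicators $\mathbf 1[\tau_u<\tau_w]$. The same holds for $\gamma_f$.

The product of two such terms has expectation $1$, $1/2$ or $1/3$, according to whether it involves zero, one or two servers other than $u$. Hence $\mathbb E[\gamma_e\gamma_f]\ge1/3$, and (9) gives the bound.

**Equality.** If $v,v'$ share no other server, then $F_e$ and $F_f$ are independent given the order, and (9) is an equality. If both clients are also saturated, every product with a nonzero coefficient involves two distinct rivals, so $\mathbb E[\gamma_e\gamma_f]=1/3$. ∎

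### B.5 Theorem 2

*Proof.* Consider the tree in which a root server $u$ has $d$ clients, each of these has $d-1$ further servers, and each further server has $d-1$ further clients, which are leaves. All values are $1/d$. Every server has $d$ clients, and the clients of $u$ are saturated.

**Random names.** Give the vertices independent uniform names in $\{1,\dots,N\}$. The names are distinct with probability $1-O_d(1/N)$. We extend the scheme to repeated names as follows. A server that sees a repeated name sends an error message. A client picks one of its edges uniformly if it sees a repeated name or an error, or if its rule is undefined or selects nothing.

Each client now selects exactly one edge. When the names are distinct, the choices of the clients of $u$ are almost surely unchanged, because these clients are saturated and the scheme is unbiased.

Let $\omega$ be the shared randomness. For a server $w$, let $\mathcal G_w$ be generated by $\omega$, the names of $w$ and its clients, and the messages of $w$.

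**One client.** Fix a client $v$ of $u$, with servers $w_1=u,w_2,\dots,w_d$, and put

$$
q_i=\mathbb P(X_{w_iv}=1\mid\mathcal G_{w_i}).
$$

Given $\omega$ and the name of $v$, the remaining data of these $d$ servers are independent and identically distributed. The rule of $v$ distinguishes the servers only through these data. Hence $q_1,\dots,q_d$ are conditionally independent and identically distributed, and $\mathbb Eq_i=1/d$.

Let $Q$ be their conditional quantile function, and let $\mu=\mathbb Eq_1^2$. Since $v$ selects exactly one edge,

$$
d\mu=\sum_{i=1}^d\mathbb E[q_iX_{w_iv}]\le\mathbb E\max_iq_i
=d\,\mathbb E\int_0^1Q(t)\,t^{d-1}\,\mathrm dt\le d\sqrt{\frac{\mu}{2d-1}}.
$$

The last step is the Cauchy–Schwarz inequality. We conclude that $\mu\le1/(2d-1)$.

**Variance of the load.** Let $L=\sum_{e\in\delta(u)}X_e$, so that $\mathbb EL=1$. Given $\mathcal G_u$, the clients of $u$ decide independently, because their remaining inputs come from disjoint subtrees. Therefore

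$$
\operatorname{Var}L\ge\mathbb E\operatorname{Var}(L\mid\mathcal G_u)=1-d\mu\ge\frac{d-1}{2d-1}.
$$

On the other hand, $\mathbb EL=1$ implies $\operatorname{Var}L=\mathbb E[L(L-1)]$. Applying (3) whenever the names are distinct gives

$$
\operatorname{Var}L=\sum_{\substack{e,f\in\delta(u)\\e\ne f}}\mathbb E[X_eX_f]\le(1-\alpha)\frac{d-1}{d}+O_d(1/N).
$$

Letting $N\to\infty$ yields $1-\alpha\ge d/(2d-1)$. ∎

### B.6 Theorem 3

*Proof.* **Admissibility.** Moving large edges to new servers keeps every stable set stable. Indeed, take two edges of such a set with distinct clients. If their original servers differ, an edge joining them in the new graph would come from one in the original graph. If they are $uv$ and $uv'$ and now have different servers, a joining edge would be a second copy of $uv$ or of $uv'$, which does not exist. Theorem 4 therefore gives admissibility for the original graph.

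Fix siblings $e,f$ at $u$ with $x_e,x_f\le\varepsilon$. From now on, $\delta(u)$ refers to the new graph and contains only edges of value at most $\varepsilon$. Put

$$
c=\frac{\mathbb E[X_eX_f\mid\text{order}]}{x_ex_f},\qquad s=r_e+r_f,\qquad \sigma^2=\sum_{g\in\delta(u)}x_gr_g.
$$

Theorem 4 gives $c\le1$, so we may assume $\varepsilon\le1/49$.

**Bounding $c$ for a fixed order.** Suppose first that $s<1$, and let $\Delta=(M-1)_+$. Condition on the draws before the turn of $u$, on the event $F_e=F_f=1$. By (5), (6) and (7), the conditional expectation of $B_eB_f$ is

$$
r_er_f(1-\kappa_e\kappa_f),\qquad\text{where }\ \kappa_g=\frac{1-r_g}{1+\Delta-r_g}.
$$

Both $\kappa_e$ and $\kappa_f$ lie in $[0,1]$, so

$$
1-\kappa_e\kappa_f\le(1-\kappa_e)+(1-\kappa_f)\le\frac{2\Delta}{1-s}.
$$

Taking the expectation over the earlier draws gives

$$
c\le\frac{2}{1-s}\cdot\frac{\mathbb E[F_eF_f\,\Delta]}{R_eR_f}. \tag{11}
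$$

As a function of $(F_g)_{g\in\delta(u)}$, the quantity $\Delta$ is nonnegative and nondecreasing. It is supermodular, being a convex function of a linear form with nonnegative coefficients. By Lemma 2, $F_eF_f\Delta$ is supermodular. Theorem 4 then gives

$$
\mathbb E[F_eF_f\,\Delta]\le R_eR_f\,\mathbb E(s+Z-1)_+,\qquad Z=\sum_{g\in\delta(u)\setminus\{e,f\}}r_gF_g^*.
$$

Since $r_gR_g=x_g$, we have $\mathbb EZ\le1$ and $\operatorname{Var}Z\le\sigma^2$. Hence

$$
\mathbb E(s+Z-1)_+\le s+\mathbb E(Z-\mathbb EZ)_+=s+\tfrac12\mathbb E|Z-\mathbb EZ|\le s+\frac\sigma2.
$$

Substituting in (11) gives $c(1-s)\le2s+\sigma$. Since $c\le1$, it follows that $c\le3s+\sigma$. This inequality is also true when $s\ge1$. For every order, we thus have

$$
c\le\min(1,3s)+\sigma\le\sqrt{3s}+\sigma. \tag{12}
$$

**Averaging over the order.** Condition on $\tau_u=1-a$, with $a\in(0,1]$. Each other original server comes after $u$ independently with probability $a$.

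For $g=uv\in\delta(u)$, we have $R_g=x_g+W$, where $W$ has the form in Lemma 3. The constant $w_0$ collects the large edges and the unused mass of $v$, and the $w_i$ are the values of its other small edges. In particular, $\mathbb EW\ge a(1-x_g)\ge a(1-\varepsilon)$. With $\varepsilon'=\varepsilon/(1-\varepsilon)$, Lemma 3 gives

$$
\mathbb E[r_g\mid\tau_u]=\mathbb E\frac{x_g}{x_g+W}\le\mathbb E\frac{\varepsilon}{\varepsilon+W}\le\frac{\varepsilon'}a.
$$

Thus $\mathbb E[s\mid\tau_u]\le2\varepsilon'/a$ and $\mathbb E[\sigma^2\mid\tau_u]\le\varepsilon'/a$. Jensen's inequality and (12) give

$$
\mathbb Ec\le(\sqrt6+1)\int_0^1\sqrt{\varepsilon'/a}\;\mathrm da=2(\sqrt6+1)\sqrt{\varepsilon'}.
$$

Finally, $\varepsilon'\le\frac{49}{48}\varepsilon$ and $2(\sqrt6+1)\sqrt{49/48}<7$. ∎

### B.7 Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Discard the pairs with $y_{ij}=0$. Make each job a client and each group a server, and give each ungrouped machine–job pair a server of its own. Condition (1) holds. Distinct servers of one machine have no client in common, so any set of edges of one machine is stable. The two bounds follow from (2) and Theorem 1. ∎

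*Proof of Corollary 2.* Given the order, the servers draw independently. Equations (6) and (7) hold for any proposal law with means $z_e=x_e$. Together with (8), this gives unbiasedness.

If $x_e=1$ or $x_f=1$, both covariances vanish. Otherwise, $F_e$, $F_f$ and $(B_e,B_f)$ are independent given the order, because the two clients share no other server. The computation in (9) becomes

$$
\mathbb E[X_eX_f\mid\text{order}]=x_ex_f+\gamma_e\gamma_f\operatorname{Cov}(P_e,P_f).
$$

As in the equality case of Theorem 1, equation (10) gives $\mathbb E[\gamma_e\gamma_f]=1/3$.

For optimality, take the hexagon of Section 4. Let each server propose both of its edges with probability $1/2$, and neither otherwise. Every sibling pair of proposals has covariance $1/4$, whereas every unbiased rounding has a sibling pair of covariance at most $1/12$. ∎
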